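# SYMMETRIC CONVEX SETS WITH A CONVEX IMAGE UNDER THE DUALITY MAPPING: A SPLITTING THEOREM AND A FORMULA FOR THE NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a reflexive, smooth, and strictly convex real Banach space with normalized duality mapping $J$. Several projection algorithms require a closed convex set $C$ such that $J(C)$ is convex. We ask what one such set says about the space. If $C$ is symmetric and spans a dense subspace, we prove that the lines of $C$ split off as an $\ell_2$-summand of $E$. The norm of the other summand is given by an explicit formula in $C$ and $J(C)$. Conversely, any two bounded, symmetric, strictly convex bodies in $E$ and $E^*$ are of the form $C$, $J(C)$ for exactly one equivalent smooth and strictly convex norm. As an application, let $1<p<\infty$ and $p\ne2$. In $L_p$, over any measure, a symmetric closed convex set with convex image is either a subspace or comparable to a ball of its closed span. For sets with dense span, the same holds in Sobolev spaces and Schatten classes.

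**Keywords.** Normalized duality mapping; Convex image; Splitting theorem; Trace norm; Constraint set.

## 1. Introduction

Let $E$ be a reflexive, smooth, and strictly convex real Banach space, and let $J:E\to E^*$ be its normalized duality mapping. Methods for variational inequality and fixed point problems on a closed convex set $C$ often use the average
$$J^{-1}\big(tJx+(1-t)Jy\big),\qquad x,y\in C,\quad 0\le t\le1 .$$
These averages all lie in $C$ precisely when $J(C)$ is convex. That condition is a hypothesis of the convergence theorems of Chidume, Chinwendu and Adamu [1] and of Ezea [2], who applies his theorem in $L_p$, $\ell_p$, and Sobolev spaces with $1<p\le2$.

We call a nonempty closed convex set $C$ *doubly convex* if $J(C)$ is convex. In a Hilbert space this is no restriction. In every space, $E$ and the closed balls centred at the origin are doubly convex, but $J$ need not respect convexity; see Khan and Li [3]. For subspaces, the situation was settled in 1975.

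**Theorem 1.1** (Calvert [4]). *A closed linear subspace $F$ of $E$ is the range of a contractive linear projection if and only if $J(F)$ is a linear subspace.*

For general sets, the hypothesis has a reformulation in terms of retractions.

**Theorem 1.2** (Kohsaka and Takahashi [5]). *A nonempty closed set $C\subset E$ is a sunny generalized nonexpansive retract of $E$ if and only if $J(C)$ is closed and convex.*

Related results concern cones [6, 7] and right Bregman Chebyshev sets [8]. They translate the hypothesis into another property of the set, or impose a condition on all cones at once.

Here we ask what a *single* doubly convex set reveals about the norm. Let $C=-C$ be doubly convex with dense span, and put $D=J(C)$. Write $\mu_C$ for the gauge of $C$ and $h_D$ for the support function of $D$. Theorem 3.1 shows that the largest subspace $Y$ of $C$ gives a decomposition $E=X\oplus_2Y$, and that
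$$\|x\|^2=\inf\Big\{\int_0^\infty\big(\mu_C(\gamma)^2+h_D(\gamma')^2\big)\,dt:\ \gamma(0)=x,\ \gamma(\infty)=0\Big\}\tag{1.1}$$
for $x\in X\cap\operatorname{span}C$. The set may be unbounded and may have empty interior. Theorem 3.3 is a converse for bounded bodies. Theorem 3.4 gives conditions on a uniformly convex and uniformly smooth space under which symmetric doubly convex sets, other than subspaces, must be bounded and have relative interior. Section 4 verifies these conditions for the spaces used in [2] when $p\neq2$.

The argument draws on earlier ideas. The right side of (1.1) is Lions's trace norm from real interpolation [9], and Theorem 3.4 is akin to Lévy's theorem [10] on copies of $\ell_q$ in interpolation spaces. The relation $J(C)=D$ is a stationary Hamilton–Jacobi equation for $\frac12\|\cdot\|^2$. Convex solutions of such equations in $\mathbb R^n$ were studied by Rockafellar [11] and Goebel [12], and the finite-dimensional case of Theorem 3.3 should be viewed as a geometric form of their theory. Our descent argument follows the idea by which convex functions are recovered from their slopes [13, 14, 15]. To our knowledge, the link with duality mappings, the splitting theorem, and the consequences for sets without interior are new.

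## 2. Preliminaries

Throughout, $E$ is a reflexive, smooth, and strictly convex real Banach space; so is $E^*$. We use the following standard facts [16].

- $Jx$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$ at $x$.
- $J$ is bijective, monotone, and norm-to-weak continuous, and $J(tx)=tJx$ for $t\in\mathbb R$.
- $J^{-1}$ is the duality mapping of $E^*$.
- The duality mapping of a closed subspace $F$ is $x\mapsto (Jx)|_F$.

If $C$ is doubly convex, then $C$ is weakly closed. Hence $J(C)$ is closed, and it is doubly convex in $E^*$. If also $0\in C$, then $C\cap(-C)$ is doubly convex.

We write $E=X\oplus_2Y$ if $E$ is the direct sum of closed subspaces $X,Y$ with $\|x+y\|^2=\|x\|^2+\|y\|^2$ for $x\in X$, $y\in Y$. Then $Y$ is an *$\ell_2$-summand*, called *nontrivial* if $X,Y\ne\{0\}$. For $G\subset E^*$, the annihilator of $G$ in $E$ is $G_\perp$.

Let $C$ be nonempty, closed, convex, and symmetric. Its gauge $\mu_C(x)=\inf\{t>0:x\in tC\}$ is a seminorm on $\operatorname{span}C$ and equals $+\infty$ elsewhere. The closed subspace $Y_C=\{\mu_C=0\}$ is the largest subspace contained in $C$. For a set $D\subset E^*$ of the same kind, put $h_D(x)=\sup_{u\in D}\langle x,u\rangle$.

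**Definition 2.1.** Let $\Gamma(x)$ be the set of continuous paths $\gamma:[0,\infty)\to E$ that have finitely many affine pieces on each bounded interval and satisfy $\gamma(0)=x$ and $\|\gamma(t)\|\to0$ as $t\to\infty$. Put
$$I_{C,D}(\gamma)=\int_0^\infty\big(\mu_C(\gamma(t))^2+h_D(\gamma'(t))^2\big)\,dt\in[0,\infty].$$

**Definition 2.2.** If $C$ is not a subspace and $F=\overline{\operatorname{span}}\,C$, the *eccentricity* of $C$ is
$$e(C)=\frac{\sup\{\mu_C(x):x\in F,\ \|x\|=1\}}{\inf\{\mu_C(x):x\in F,\ \|x\|=1\}}\in[1,\infty].$$
Thus $e(C)\le K<\infty$ means that $rB_F\subset C\subset KrB_F$ for some $r>0$, where $B_F$ is the closed unit ball of $F$.

**Lemma 2.1.** *Let $D\subset E^*$ be nonempty, closed, convex, and symmetric.*

1. *$\langle x,u\rangle\le h_D(x)\mu_D(u)$ whenever both factors are finite.*
2. *If $c\ge0$ and $\langle x,u\rangle\le c\,h_D(x)$ whenever $h_D(x)<\infty$, then $\mu_D(u)\le c$.*
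3. *$\{h_D<\infty\}$ is a dense subspace of $(Y_D)_\perp$.*

*Proof.* Part (1) follows from the definitions, and (2) from the separation theorem. By (1) and (2), a functional $u$ annihilates $\{h_D<\infty\}$ if and only if $\mu_D(u)=0$. This gives (3). □

The next lemma is one half of Theorem 1.1, with the kernel identified.

**Lemma 2.2.** *If $F$ and $J(F)$ are closed subspaces, then $E=F\oplus J(F)_\perp$, and the projection onto $F$ is contractive. Restriction to $F$ is injective on $J(F)$.*

*Proof.* Given $z\in E$, let $y$ be the point of least norm in $z+J(F)_\perp$. Then $Jy$ annihilates $J(F)_\perp$, so $Jy\in J(F)$ and $y\in F$. Also $\|y\|\le\|z\|$. The identity $\langle y,Jy\rangle=\|y\|^2$ shows that the sum is direct and that restriction is injective. □

**Lemma 2.3.** *Let $C$ be nonempty, closed, convex, and symmetric, and let $F=\overline{\operatorname{span}}\,C$. Suppose that $\mu_C$ exceeds $M>0$ at some unit vector of $F$. Then there are $T\ge M/4$ and $z\in TC$ with*
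$$\|z\|\le1,\qquad \operatorname{dist}\big(z,\tfrac T{28}C\big)\ge\tfrac1{28}.$$

*Proof.* Write $\mu=\mu_C$. For $t>0$, define a seminorm on $F$ by
$$k_t(w)=\inf\{\|w-q\|+\mu(q)/t:\ q\in\operatorname{span}C\}.$$
Separating a unit vector from $MC$ gives $u\in F^*$ with $\|u\|=1$ and $\langle q,u\rangle\le\mu(q)/M$ on $\operatorname{span}C$. Hence $k_M(w)\ge\langle w,u\rangle$ on $F$, and there is a unit vector $w\in\operatorname{span}C$ with $k_M(w)>1/2$.

The function $t\mapsto k_t(w)$ is concave in $1/t$, hence continuous, and is at most $\min\{1,\mu(w)/t\}$. So $\sqrt t\,k_t(w)$ attains its maximum at some $T$, and $\sqrt T>\sqrt M/2$. Put $g=k_T(w)>0$. By maximality, $k_{T/25}(w)\le5g$ and $k_{25T}(w)\le g/5$. Choose $q_1,q_2$ with
$$\|w-q_1\|+\frac{25\mu(q_1)}T\le6g,\qquad \|w-q_2\|+\frac{\mu(q_2)}{25T}\le\frac g4 .$$
Then $\|q_2-q_1\|\le7g$ and $\mu(q_2-q_1)\le7Tg$, while
$$k_T(q_2-q_1)\ge g-\|w-q_2\|-\mu(q_1)/T\ge g/2 .$$
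So $z=(q_2-q_1)/(7g)$ lies in $TC\cap B_F$ and satisfies $k_T(z)\ge1/14$. This gives the distance estimate. □

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $E_{\mathcal U}$ consists of classes $[x_n]$ of bounded sequences, with norm $\lim_{\mathcal U}\|x_n\|$. It contains $E$ as the classes of constant sequences.

**Lemma 2.4** (see Heinrich [17]). *If $E$ is uniformly convex and uniformly smooth, then so is $E_{\mathcal U}$. An ultrapower of an $L_p$-space, $1<p<\infty$, is isometric to an $L_p$-space.*

For uniformly convex and uniformly smooth $E$, the duality mapping $\tilde J$ of $E_{\mathcal U}$ is given by
$$\big\langle[w_n],\tilde J[x_n]\big\rangle=\lim_{\mathcal U}\langle w_n,Jx_n\rangle.\tag{2.1}$$
Indeed, the right side defines a functional of norm at most $\|[x_n]\|$ whose value at $[x_n]$ is $\|[x_n]\|^2$.

## 3. Main results

We begin with the splitting theorem and the formula for the norm.

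**Theorem 3.1.** *Let $E$ be a reflexive, smooth, and strictly convex real Banach space, and let $C\subset E$ be symmetric and doubly convex. Put*
$$D=J(C),\qquad F=\overline{\operatorname{span}}\,C,\qquad Y=Y_C,\qquad X=F\cap J(Y)_\perp .$$
*Then the following hold.*

1. *$F$ is the range of a contractive linear projection on $E$.*
2. *$F=X\oplus_2Y$ and $C=(C\cap X)+Y$. Moreover, $J(x+y)=Jx+Jy$ for $x\in X$, $y\in Y$.*
3. *$X\cap\operatorname{span}C$ is dense in $X$, and every $x$ in this subspace satisfies*
$$\|x\|^2=\inf_{\gamma\in\Gamma(x)}I_{C,D}(\gamma).\tag{3.1}$$

*Proof.* We argue in four steps.

**Step 1.** Reduce to $F=E$.

We have $\operatorname{span}C=\bigcup_{t>0}tC$, and likewise for $D$. Hence $J(\operatorname{span}C)=\operatorname{span}D$. Norm-to-weak continuity of $J$ and $J^{-1}$ gives $J(F)=\overline{\operatorname{span}}\,D$, and Lemma 2.2 proves (1).

The set $C$ is doubly convex in $F$, with image $D|_F$. Paths with $I_{C,D}(\gamma)<\infty$ lie in $\operatorname{span}C$. Since restriction is injective on $J(F)$, it suffices to prove (2) and (3) in $F$. We therefore assume that $F=E$; then $D$ has dense span in $E^*$.

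Write $\mu=\mu_C$, $h=h_D$, and $I=I_{C,D}$. Since $x\in tC$ if and only if $Jx\in tD$,
$$\mu_D(Jx)=\mu(x),\qquad x\in E.\tag{3.2}$$
In particular $J(Y)=Y_D$, so Lemma 2.2 gives $E=X\oplus Y$. For $y\in Y$ we have $\mu(x+y)=\mu(x)$. Thus $C=(C\cap X)+Y$, and the bounded projection onto $X$ preserves $\operatorname{span}C$. It follows that $X\cap\operatorname{span}C$ is dense in $X$.

**Step 2.** Show that, for $x\in E$, $y\in Y$, and $\gamma\in\Gamma(x)$,
$$\|x+y\|^2\le\|y\|^2+I(\gamma).\tag{3.3}$$

We may assume that $I(\gamma)<\infty$. The function $\|\gamma(t)+y\|^2$ is locally Lipschitz. By Lemma 2.1(1) and (3.2), for almost every $t$,
$$-\frac d{dt}\|\gamma+y\|^2=-2\langle\gamma',J(\gamma+y)\rangle\le2h(\gamma')\mu(\gamma)\le\mu(\gamma)^2+h(\gamma')^2 .$$
Integration gives (3.3).

**Step 3.** Show that, for $x\in X\cap\operatorname{span}C$ and $\tau>0$, some $\gamma\in\Gamma(x)$ satisfies
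$$I(\gamma)\le\|x\|^2+\tau\mu(x)^2.\tag{3.4}$$

Set $x_0=x$. Given $x_{k-1}$, let $w_k$ minimize the proper, lower semicontinuous, coercive, convex function
$$w\mapsto\|x_{k-1}-w\|^2+\tau^{-1}h(w)^2 .$$
Put $x_k=x_{k-1}-w_k$ and $a_k=\mu(x_k)$ for $k\geq1$, and let $a_0=\mu(x)$.

Compare $w_k$ with $w_k+sv$, where $h(v)<\infty$, and let $s\downarrow0$. This gives $\langle v,Jx_k\rangle\le\tau^{-1}h(w_k)h(v)$. By Lemma 2.1(2) and (3.2), $a_k\le\tau^{-1}h(w_k)$. Comparing $w_k$ with $(1+s)w_k$ for small $s$ of either sign gives
$$\tau^{-1}h(w_k)^2=\langle w_k,Jx_k\rangle\le h(w_k)a_k .$$
Together, these relations yield
$$h(w_k)=\tau a_k,\qquad\langle w_k,Jx_k\rangle=\tau a_k^2.\tag{3.5}$$

By convexity, $\|x_{k-1}\|^2-\|x_k\|^2\ge2\tau a_k^2$. Therefore
$$\|x_n\|\le\|x\|,\qquad2\tau\sum_{k\ge1}a_k^2\le\|x\|^2.\tag{3.6}$$
Monotonicity of $J$ gives
$$\tau a_k^2\le\langle w_k,Jx_{k-1}\rangle\le\tau a_ka_{k-1},$$
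so $(a_k)$ is nonincreasing. With (3.6), this implies $na_n^2\to0$. The Cauchy–Schwarz inequality then gives $a_n\sum_{k=1}^na_k\to0$.

Let $h(v)<\infty$. Pairing $x_n=(x-v)+(v-\sum_{k=1}^nw_k)$ with $Jx_n$, we obtain
$$\|x_n\|^2\le\|x-v\|\,\|x\|+a_n\Big(h(v)+\tau\sum_{k=1}^na_k\Big).$$
The last term tends to zero. By Lemma 2.1(3), $v$ can be taken arbitrarily close to $x\in X$. Hence $x_n\to0$.

Let $\gamma(k\tau)=x_k$, with $\gamma$ affine between these times. Then $\gamma\in\Gamma(x)$. On the $k$th piece, $\mu(\gamma)\le a_{k-1}$ and $h(\gamma')=a_k$. Thus (3.6) gives
$$I(\gamma)\le\tau\sum_{k\ge1}(a_{k-1}^2+a_k^2)\le\tau a_0^2+\|x\|^2,$$
which is (3.4).

**Step 4.** Prove (2) and (3).

Let $\tau\downarrow0$ in (3.4). Together with (3.3) for $y=0$, this proves (3.1). For general $y$, it gives, by density,
$$\|x+y\|^2\le\|x\|^2+\|y\|^2,\qquad x\in X,\ y\in Y.\tag{3.7}$$
The same argument applies to the doubly convex set $D\subset E^*$ and gives
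$$\|u+Jy\|^2\le\|u\|^2+\|y\|^2\quad\text{whenever }u|_Y=0\text{ and }y\in Y.\tag{3.8}$$

Fix $x\in X$ and $y\in Y$. By convexity and (3.7),
$$2t\langle y,Jx\rangle\le\|x+ty\|^2-\|x\|^2\le t^2\|y\|^2,\qquad t\in\mathbb R.$$
Hence $Jx$ vanishes on $Y$. Also $\langle x,Jy\rangle=0$ by the definition of $X$. Now (3.7) and (3.8) give
$$\|x\|^2+\|y\|^2=\langle x+y,Jx+Jy\rangle\le\|x+y\|\,\|Jx+Jy\|\le\|x\|^2+\|y\|^2 .$$
Equality must hold in (3.7), and in (3.8) with $u=Jx$. Consequently $Jx+Jy=J(x+y)$. □

Symmetry is not needed if the origin is an interior point.

**Corollary 3.2.** *Let $C\subset E$ be doubly convex with $0\in\operatorname{int}C$.*

1. *The directions of the lines in $C$ form an $\ell_2$-summand of $E$. Every $\ell_2$-summand arises from such a set.*
2. *Suppose that $C$ contains no line. If an equivalent smooth and strictly convex norm has a duality mapping $J'$ with $J'(C)=J(C)$, then it equals the given norm.*
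3. *If $C$ and $J(C)$ are the unit balls of equivalent Hilbert norms on $E$ and $E^*$, then the norm of $E$ comes from an inner product.*

*Proof.* Apply Theorem 3.1 to $C\cap(-C)$. This set spans $E$, has the same line directions as $C$, and has image $J(C)\cap(-J(C))$. We obtain (2) and the first assertion of (1). If $E=X\oplus_2Y$, then $E^*=X^*\oplus_2Y^*$, and $J$ maps $B_X+Y$ onto the convex set $B_{X^*}+Y^*$. This completes (1). In (3), $I_{C,D}$ is a quadratic form on paths. By (3.1), the norm of $E$ is a quotient of an inner product norm. □

We next show that (3.1) can be used to construct norms. A *body* is a closed convex set with nonempty interior. It is *strictly convex* if its boundary contains no segment.

**Theorem 3.3.** *Let $E$ be a reflexive real Banach space. Let $C\subset E$ and $D\subset E^*$ be bounded, symmetric, strictly convex bodies. There is exactly one equivalent smooth and strictly convex norm $N$ on $E$ whose duality mapping sends $C$ onto $D$. It is given by*
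$$N(x)^2=\inf_{\gamma\in\Gamma(x)}I_{C,D}(\gamma).$$

*Proof.* Uniqueness follows from Theorem 3.1. For existence, define $N$ by the formula, and write $\mu=\mu_C$, $\nu=\mu_D$, $h=h_D$, and $I=I_{C,D}$. Both $\mu$ and $h$ are equivalent norms on $E$, and $\nu$ is the dual norm of $h$.

**Step 1.** Show that $N$ is an equivalent norm.

The function $I^{1/2}$ is a seminorm on the paths where it is finite, so $N$ is a seminorm. The path $(1-t)^+x$ gives $N(x)^2\le\mu(x)^2+h(x)^2$. Choose $c>0$ with $c\mu\le h$. Then every $\gamma\in\Gamma(x)$ satisfies
$$I(\gamma)\ge2c\int_0^\infty\mu(\gamma)\mu(\gamma')\,dt\ge c\,\mu(x)^2 .$$

**Step 2.** Put $f=N^2/2$. Show that $\nu(u)=\mu(x)$ for every $u\in\partial f(x)$.

Let $v\in E$ and $t>0$. Travel from $x+tv$ to $x$ with velocity $-v$, and continue along a path in $\Gamma(x)$. This gives
$$t\langle v,u\rangle\le f(x+tv)-f(x)\le\frac12\int_0^t\big(\mu(x+sv)^2+h(v)^2\big)\,ds .$$
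Hence $\langle v,u\rangle-\frac12h(v)^2\le\frac12\mu(x)^2$. Taking the supremum over $v$ yields $\nu(u)\le\mu(x)$.

Conversely, for $0<t<1$ choose $\gamma\in\Gamma(x)$ with $I(\gamma)\le N(x)^2+t^2$. The part of $\gamma$ after time $t$ costs at least $N(\gamma(t))^2$. Therefore
$$\begin{aligned}
\int_0^t\big(\mu(\gamma)^2+h(\gamma')^2\big)\,ds&\le t^2+2f(x)-2f(\gamma(t))\\
&\le t^2+2\langle x-\gamma(t),u\rangle\\
&\le t^2+\int_0^t\big(h(\gamma')^2+\nu(u)^2\big)\,ds .
\end{aligned}$$
Thus $t^{-1}\int_0^t\mu(\gamma)^2\,ds\le t+\nu(u)^2$. For $0\le s\le t$ we also have $h(\gamma(s)-x)^2\le t(N(x)^2+1)$. Letting $t\downarrow0$ gives $\mu(x)\le\nu(u)$.

**Step 3.** Show that $N$ has the required properties.

The duality mapping of $N$ is $\partial f$. By Step 2, the convex set $\partial f(x)$ lies in a level set of $\nu$. Since $D$ is strictly convex, it is a singleton, and $N$ is smooth.

If the unit sphere of $N$ contained a segment, all points of that segment would have the same norming functional. By Step 2, $\mu$ would be constant there, contrary to the strict convexity of $C$. So $N$ is strictly convex. Finally, $\partial f$ is onto by reflexivity, and Step 2 gives $\partial f(C)=D$. □

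Large eccentricity produces a line in a limit, and Theorem 3.1 then forces a splitting. This leads to the following result.

**Theorem 3.4.** *Let $E$ be uniformly convex and uniformly smooth. Let $\mathcal C$ be the family of symmetric doubly convex subsets of $E$ that are not subspaces.*

1. *If $\tilde J$ is linear on no two-dimensional subspace of $E_{\mathcal U}$, then there is $K<\infty$ with $e(C)\le K$ for all $C\in\mathcal C$.*
2. *If no closed subspace $F$ with $E\subset F\subset E_{\mathcal U}$ has a nontrivial $\ell_2$-summand, then there is $K<\infty$ with $e(C)\le K$ for all $C\in\mathcal C$ with dense span.*

*When $E$ is finite-dimensional, both conditions are also necessary.*

*Proof.* Suppose that $C_n\in\mathcal C$ and $e(C_n)>n$. Let $s_n\in(0,\infty]$ be the supremum of $\mu_{C_n}$ on the unit sphere of $\overline{\operatorname{span}}\,C_n$. Choose a unit vector $y_n$ and a number $M_n<s_n$ as follows.

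- If $s_n<\infty$, take $y_n$ with $\mu_{C_n}(y_n)<s_n/n$, and put $M_n=s_n/2$.
- If $s_n=\infty$, take any unit $y_n\in\operatorname{span}C_n$, and put $M_n=n(1+\mu_{C_n}(y_n))$.

Lemma 2.3 supplies $T_n\ge M_n/4$ and $z_n\in T_nC_n$. In both cases, $\mu_{C_n}(y_n)/T_n\to0$. Put
$$\tilde C=\{[x_n]:\ (x_n)\text{ is bounded and }x_n\in T_nC_n\text{ for all }n\}.$$
This set is symmetric and convex. It is closed, because it is the zero set of the Lipschitz function $[x_n]\mapsto\lim_{\mathcal U}\operatorname{dist}(x_n,T_nC_n)$. Each $T_nC_n$ is doubly convex, so (2.1) shows that $\tilde J(\tilde C)$ is convex.

By Theorem 3.1, $F=\overline{\operatorname{span}}\,\tilde C$ splits as $X\oplus_2Y$, with $Y=Y_{\tilde C}$. The unit vector $[y_n]$ belongs to $Y$. The vector $[z_n]$ belongs to $\tilde C$ but not to $\frac1{28}\tilde C$, so it does not belong to $Y$. Hence $X,Y\ne\{0\}$. For nonzero $x\in X$ and $y\in Y$, Theorem 3.1(2) shows that $\tilde J$ is linear on $\operatorname{span}\{x,y\}$. This proves (1).

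For (2), take the $C_n$ with dense span. It suffices to arrange that $E\subset F$. If every $s_n$ is finite, then $T_n\ge s_n/8$. Hence $T_nC_n\supset\frac18B_E$ and $F=E_{\mathcal U}$. Otherwise, replace the sequence by a constant sequence $C_n=C$ with $s_n=\infty$. Then $T_n\to\infty$, so $\operatorname{span}C\subset Y$. Thus $E\subset Y\subset F$.

In finite dimensions, $E_{\mathcal U}=E$. If $J$ is linear on a plane, a symmetric strip in that plane is doubly convex and has infinite eccentricity. If $E=X\oplus_2Y$ nontrivially, the same is true of $B_X+Y$. □

**Remark 3.5.** Theorem 3.1 has non-Hilbert instances with infinite eccentricity. In an $\ell_2$-sum of reflexive, smooth, and strictly convex spaces, $J$ acts coordinatewise. Hence $\{(x_n):\sum\lambda_n^2\|x_n\|^2\le1\}$ is doubly convex for arbitrary $\lambda_n\ge0$.

The position of the origin in Corollary 3.2 matters. For $p\ne2$, the half-plane $\{x_1\ge0\}\subset\ell_p^2$ is doubly convex and contains a line, but $\ell_p^2$ has no nontrivial $\ell_2$-summand.

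## 4. Applications

The first application assumes nothing about the measure or the interior of the set.

**Theorem 4.1.** *Let $1<p<\infty$ and $p\ne2$. There is $K_p<\infty$ with the following property. If $C$ is a symmetric doubly convex subset of any real $L_p$-space, then $F=\overline{\operatorname{span}}\,C$ is the range of a contractive projection, and either $C=F$ or*
$$rB_F\subset C\subset K_p\,rB_F\quad\text{for some }r>0 .$$

*Proof.* We first show that the duality mapping of an $L_p$-space is linear on no plane. Otherwise, $\|z\|^2=\langle z,Jz\rangle$ is a quadratic form on that plane. Choose an orthonormal basis $x,y$ for this form, and put $z_\theta=x\cos\theta+y\sin\theta$. Then
$$|z_\theta|^{p-1}\operatorname{sgn}z_\theta=Jx\cos\theta+Jy\sin\theta .$$
Outside one null set, this holds for all rational $\theta$, and hence for all $\theta$.

Evaluate at a point outside that null set where $(x,y)\ne(0,0)$. For some $\alpha$, the function $|\cos(\theta-\alpha)|^{p-1}\operatorname{sgn}\cos(\theta-\alpha)$ is then a linear combination of $\cos\theta$ and $\sin\theta$. Its values at $\alpha$ and $\alpha+\pi/2$ force it to equal $\cos(\theta-\alpha)$. So $p=2$, a contradiction.

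Lemma 2.4 and Theorem 3.4(1) now give a bound for each $L_p$-space. If these bounds were not uniform, they would fail in an $\ell_p$-sum of countably many $L_p$-spaces. Such a sum is again an $L_p$-space, and its duality mapping extends those of the summands. The statement about $F$ is Theorem 3.1(1). □

Let $\Omega\subset\mathbb R^d$ be nonempty and open. We give $W^{m,p}(\Omega)$ and $W_0^{m,p}(\Omega)$ the norm $(\sum_{|\alpha|\le m}\|\partial^\alpha x\|_p^p)^{1/p}$. Let $S_p$ be the Schatten class of operators on real $\ell_2$. For $1<p<\infty$, these spaces are uniformly convex and uniformly smooth.

**Theorem 4.2.** *Let $1<p<\infty$ and $p\ne2$, and let $E$ be $W^{m,p}(\Omega)$, $W_0^{m,p}(\Omega)$, or $S_p$. There is $K=K(E)<\infty$ such that every symmetric doubly convex set $C\ne E$ with dense span satisfies $rB_E\subset C\subset KrB_E$ for some $r>0$.*

*Proof.* We first find unit vectors $e_k\in E$ such that
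$$\lim_{k\to\infty}\|x+e_k\|^p=\|x\|^p+1,\qquad x=[x_n]\in E_{\mathcal U}.\tag{4.1}$$

In the Sobolev case, take test functions $e_k$ with pairwise disjoint supports $A_k$. Regard $E$ as a subspace of an $L_p$-space through $x\mapsto(\partial^\alpha x)_\alpha$. Let $x_{n,k}$ be the element of that space obtained by setting all components of $x_n$ to zero on $A_k$. Then $\sum_k\|x_n-x_{n,k}\|^p\le\|x_n\|^p$.

In $S_p$, let $e_k$ be the $k$th diagonal matrix unit. Obtain $x_{n,k}$ by setting the $k$th row and column of $x_n$ to zero. With $s=\max\{p,2\}$, the sequence of Euclidean norms of the rows of $x_n$ has $\ell_s$-norm at most $\|x_n\|$. The same holds for the columns. Hence $\sum_k\|x_n-x_{n,k}\|^s\le2^s\|x_n\|^s$.

In both cases, $\lim_{\mathcal U}\|x_n-x_{n,k}\|\to0$ as $k\to\infty$, and $\|x_{n,k}+e_k\|^p=\|x_{n,k}\|^p+1$. This proves (4.1).

Suppose that $E\subset F\subset E_{\mathcal U}$ and $F=X\oplus_2Y$ nontrivially. Splitting $e_k$ into its two components shows that
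$$\|x+y+e_k\|^2+1=\|x+e_k\|^2+\|y+e_k\|^2,\qquad x\in X,\ y\in Y .$$
By (4.1), the function $\psi(t)=(1+t^{p/2})^{2/p}$ satisfies $\psi(a+b)+1=\psi(a)+\psi(b)$ for all $a,b\ge0$. Since $\psi$ is continuous and $\psi(t)/t\to1$ as $t\to\infty$, we get $\psi(t)=1+t$. This contradicts $\psi(1)=2^{2/p}\ne2$. Theorem 3.4(2) now applies. □

Finally, we test the hypothesis of [1, 2] on familiar constraint sets.

**Corollary 4.3.** *Let $1<p<\infty$ and $p\ne2$. The set $J(C)$ is not convex in any of the following cases.*

1. *$C$ is a compact, symmetric, convex subset of an $L_p$-space and has infinite-dimensional span.*
2. *$C=\{x\in L_p(0,1):\|x\|_r\le1\}$, where $1\le r\le\infty$ and $r\ne p$.*
3. *$C=\{x\in L_p(0,1):x\ge-g\}$, where $g\in L_p(0,1)$ and $g>0$ almost everywhere.*
4. *$C=\{x\in W_0^{1,p}(\Omega):x\ge-1\}$ or $C=\{x\in W_0^{1,p}(\Omega):|\nabla x|\le1\}$.*

*Proof.* If $J(C)$ were convex, $C\cap(-C)$ would be doubly convex. In each case this set is not a subspace, and it is unbounded or has empty interior in its closed span. In (4) its span contains all test functions and is therefore dense. Theorems 4.1 and 4.2 give a contradiction. □

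**Remark 4.4.** The constants in Theorems 3.4, 4.1, and 4.2 come from a compactness argument, and we have not computed them. For a nonsymmetric set containing the origin, these theorems give information only about $C\cap(-C)$. In particular, they do not classify doubly convex cones.
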